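# Rank-Two Local Maxima Round Better than the Semidefinite Relaxation for Random Binary Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two relaxations of binary quadratic programming are compared under the same hyperplane rounding. The coefficients are independent and identically distributed, bounded or Gaussian, with mean zero and variance one. With high probability, every optimal solution of the semidefinite relaxation rounds to expected value $(2/\pi+o(1))n^{3/2}$, where $2/\pi=0.6366\ldots$. In contrast, every local maximum of the rank-two relaxation, and every sufficiently accurate approximate one, rounds to expected value at least $0.645\,n^{3/2}$. The bound applies to the limit of the feasible direction algorithm of Mu and Zhang, with a large diagonal shift and almost any initial point. Run on the centered adjacency matrix from a random point, that algorithm gives a larger expected cut than the Goemans–Williamson algorithm on almost all graphs.

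## 1. Introduction

Let $C$ be a real symmetric $n\times n$ matrix with zero diagonal. The subject of this paper is the problem

$$\max\ \ n^{-3/2}\sum_{i<j}C_{ij}\sigma_i\sigma_j\qquad\text{s.t.}\quad \sigma\in\{-1,1\}^n. \tag{1}$$

It contains the max-cut problem and, for Gaussian $C$, the ground state problem of the Sherrington–Kirkpatrick model. Goemans and Williamson [1] solve its semidefinite programming (SDP) relaxation and round the solution with a random hyperplane.

Burer et al. [2] restricted the matrix variable to rank two and rounded a local optimum instead. Their heuristic is among the strongest in the benchmark study [3]. Mu and Zhang [4] solved the rank-two problem by a feasible direction iteration and applied plain hyperplane rounding. Their aim was speed, but their cuts were also larger than the SDP cuts on 12 of the 14 graphs in their Table 2.

Existing guarantees do not explain this. Rounding retains a larger share of the relaxed value at low rank, as Frostig et al. [5] emphasize, but the relaxed value of a local maximum could be poor. Mei et al. [6] proved that a rank-$k$ local maximum loses at most $1/(k-1)$ of the range of the SDP objective. Wang and Xia [7] obtained the sharp fraction $1/k$. For positive semidefinite costs they also showed that the worst-case ratio after rounding at rank two is $4/\pi^2$, below the SDP ratio $2/\pi$. For centered random $C$ and $k=2$, these bounds guarantee no positive limiting value in (1).

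In this paper, we prove the observed advantage when the $C_{ij}$, $i<j$, are independent with a common bounded or Gaussian law of mean zero and variance one. With high probability, the following two statements hold.

1. Every asymptotically optimal SDP solution rounds to expected value $2/\pi+o(1)$ (Theorem 3).
2. Every rank-two local maximum rounds to expected value at least $0.645$, and so does every sufficiently accurate approximate one (Theorem 4).

Thus even the worst local maximum at rank two rounds better than the global maximum at full rank. The constant $0.645$ is not claimed to be sharp. Its proof uses five numerical one-dimensional integrals, given with error bounds in Table 1.

The limiting SDP value is known from Montanari and Sen [8]. The constant $2/\pi$ is classical for the signs of a top eigenvector [9]. Montanari's message passing algorithm [10] approaches the optimum of (1), about $0.763$, under an assumption on the Parisi measure. Our result compares the two relaxations and does not compete with that algorithm.

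The closest antecedent of our proof is the nonrigorous count of metastable states of vector spin glasses by Bray and Moore [11]; see also [12]. That calculation assumes rotational invariance and does not consider rounding. The isotropic form of (9) and the integral and stationarity identity in Lemma 9 appear there. We treat arbitrary distributions of angles and include the rounded value. We also replace the count of critical points by a volume estimate, which covers approximate maxima and discrete coefficients. For spherical models, approximate critical points and regularized counts are studied in [13, 14].

## 2. The SDP Relaxation for Random Binary Quadratic Programming

Throughout, the $C_{ij}$, $i<j$, are independent with a fixed law of mean $0$ and variance $1$, which is either bounded or Gaussian. "With high probability" means with probability tending to $1$ as $n\to\infty$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\cdot\|$ for the operator norm. Let

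$$A=C/\sqrt n,\qquad J=\sqrt2\,A,\qquad \operatorname{val}(X)=\frac{A\bullet X}{2n},$$

where $A\bullet X=\operatorname{tr}(AX)$. The objective of (1) is $\operatorname{val}(\sigma):=\operatorname{val}(\sigma\sigma^T)$. The spectral law of $A$ tends to the semicircle law on $[-2,2]$, $\|A\|\to2$ in probability, and $\mathbb E\|A\|=O(1)$ [15].

The SDP relaxation is

$$\max\ \operatorname{val}(X)\qquad\text{s.t.}\quad X_{ii}=1,\quad X\succeq0. \tag{2}$$

Hyperplane rounding returns $\operatorname{sign}w$ with $w\sim N(0,X)$, where $\operatorname{sign}0=1$. Its expected value is

$$R(X)=\operatorname{val}\big(\tfrac2\pi\arcsin X\big),$$

with the arcsine taken entrywise [1].

Let $G$ be the symmetric Gaussian matrix with independent centered entries of variance $2/n$ above the diagonal and $4/n$ on it. We pass from $G$ to $J$ by Lindeberg's method [16].

**Lemma 1.** *Let $F(J)=\log\int e^{U(J,\omega)}d\omega$, where $d\omega$ is a nonzero finite measure and $U(0,\cdot)$ is bounded. Suppose that the first three derivatives of $U$ in each entry of $J$ are bounded uniformly in $J,\omega,n$. Then $\mathbb EF(J)-\mathbb EF(G)=O(\sqrt n)$, and $F(J)$ and $F(G)$ have variance $O(n)$.*

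*Proof.* The first three derivatives of $F$ in each entry are also bounded. By Taylor's formula, replacing an off-diagonal entry changes the mean by $O(n^{-3/2})$, and replacing a diagonal entry changes it by $O(n^{-1/2})$. The Efron–Stein inequality gives the variance bound. □

**Lemma 2.** *For all $b,\eta>0$ there is $\varepsilon>0$ with the following property. For each fixed $K$, with high probability, every $w\in[-K,K]^n$ with $|w|^2\ge bn$ and $w^T(2I-A)w\le\varepsilon n$ satisfies $|\operatorname{val}(\operatorname{sign}w)-2/\pi|\le\eta$.*

*Proof.* First replace $A$ by $G/\sqrt2$ and condition on its eigenvalues. The eigenvector matrix $O$ is Haar distributed. Fix a small $\zeta>0$. For small $\alpha>0$, the top $\lfloor\alpha n\rfloor$ eigenvalues are within $\zeta$ of $2$. In the corresponding coordinate subspace, take a $\zeta\sqrt n$-net of the sphere of radius $\sqrt n$, with at most $(3/\zeta)^{\alpha n}$ points.

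For a net point $e$, the vector $v=Oe$ is uniform on the sphere. The vector $r=\operatorname{sign}v-(|v|_1/n)v$ is orthogonal to $v$. Given $v$, the vector $O^Tr$ is uniform on a sphere in $e^\perp$ of radius at most $\sqrt n$. By concentration on the sphere and $\operatorname{tr}A=o(n)$, the bounds

$$\big||v|_1/n-\sqrt{2/\pi}\big|\le\zeta,\qquad \#\{i:|v_i|\le\sqrt\zeta\}\le\sqrt\zeta\,n,\qquad |r^TAr|\le\zeta n$$

fail with probability at most $e^{-c(\zeta)n}$. For small enough $\alpha$ they hold on the whole net. Since $|Av-2v|\le\zeta\sqrt n$, they give $\operatorname{val}(\operatorname{sign}v)=2/\pi+O(\zeta)$.

The remaining eigenvalues are bounded away from $2$. So for small $\varepsilon$, depending on $\zeta,\alpha,b$, the vector $\sqrt n\,w/|w|$ is within $2\zeta\sqrt n$ of some $v$. The signs of $w$ and $v$ differ in at most $(\sqrt\zeta+4\zeta)n$ places. Hence $\operatorname{val}(\operatorname{sign}w)=2/\pi+O(\zeta^{1/4})$, which proves this case.

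Let $\varepsilon_0$ work in this case for the accuracy $\eta/4$, and put $L=2/\varepsilon_0$. Then, with high probability, both quantities

$$\max_{w\in[-K,K]^n,\ |w|^2\ge bn}\Big\{\pm\big(\operatorname{val}(\operatorname{sign}w)-2/\pi\big)-\frac Ln\,w^T(2I-A)w\Big\}$$

are at most $\eta/3$. A net in each orthant approximates each of them, to any fixed accuracy, by a maximum of $e^{O(n)}$ affine functions $\ell$ of $A$ with coefficients $O(1/n)$. This maximum is approximated in turn by $(sn)^{-1}\log\sum e^{sn\ell}$ with a large fixed $s$. By Lemma 1, both quantities are at most $\eta/2$ for the original $A$, with high probability. Take $\varepsilon=\eta/(2L)$, which does not depend on $K$. □

**Theorem 3.** *The optimal value of (2) tends to $1$ in probability. For every $\eta>0$ there is $\varepsilon>0$ such that, with high probability, every feasible $X$ with $\operatorname{val}(X)\ge1-\varepsilon$ satisfies*

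$$|R(X)-2/\pi|\le\eta,\qquad \mathbb P_{w\sim N(0,X)}\big(|\operatorname{val}(\operatorname{sign}w)-2/\pi|>\eta\big)\le\eta .$$

*Proof.* The optimal value is at most $\|A\|/2$. For the lower bound, let $\varphi$ be continuous and supported in $[2-\zeta,3]$, with $\varphi^2$ of semicircle integral $1$. The moment proof of the semicircle law, applied to a diagonal entry, gives $\varphi^2(A)_{ii}\to1$ in mean. So normalizing the rows of $\varphi(A)$ changes it by $o(\sqrt n)$ in Frobenius norm. Here zero rows are replaced by unit vectors in new orthogonal directions. The Gram matrix $X_\zeta$ of the normalized rows is feasible, and $\operatorname{val}(X_\zeta)\ge1-\zeta/2-o(1)$.

Now let $\operatorname{val}(X)\ge1-\varepsilon$ and $w\sim N(0,X)$. Since $\operatorname{tr}X=n$, we have $\mathbb E_we^{-s|w|^2/n}\le(1+2s)^{-1/2}$, and therefore $\mathbb P_w(|w|^2\le bn)\le\sqrt{eb}$. The matrix $P=\|A\|I-A$ is positive semidefinite, and $\mathbb E_w\,w^TPw\le(2\varepsilon+o(1))n$.

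Clipping the coordinates of $w$ to $[-K,K]$ preserves their signs, and its mean squared error per coordinate tends to $0$ as $K\to\infty$. Choose $b$ small, and then $K$ large and $\varepsilon$ small. By Markov's inequality, Lemma 2 applies to the clipped vector with probability at least $1-\eta$. The bound on $R(X)$ follows after decreasing $\eta$, because $|\operatorname{val}(\sigma)|\le\|A\|/2$. □

## 3. The Rank-Two Relaxation for Random Binary Quadratic Programming

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The feasible matrices of rank at most two are $X(\theta)_{ij}=\cos(\theta_i-\theta_j)$, $\theta\in\mathbb T^n$. The rank-two relaxation is

$$\max_{\theta\in\mathbb T^n}\ H(\theta)=\sum_{i<j}J_{ij}\cos(\theta_i-\theta_j). \tag{3}$$

Call $\theta$ an *$\varepsilon$-local maximum* if $|\nabla H(\theta)|\le\varepsilon\sqrt n$ and at most $\varepsilon n$ eigenvalues of $\nabla^2H(\theta)$ exceed $\varepsilon$. Every local maximum has this property.

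**Theorem 4.** *For the random matrix $C$ of Section 2 there is a constant $\varepsilon>0$ such that, with high probability, every $\varepsilon$-local maximum $\theta$ of (3) satisfies*

$$\operatorname{val}(X(\theta))\ge0.8,\qquad R(X(\theta))\ge0.645 .$$

This section derives an entropy inequality for limits of approximate local maxima. Section 4 deduces the theorem from it.

Define

$$\lambda_i(\theta)=\sum_jJ_{ij}\cos(\theta_j-\theta_i),\qquad p_i(\theta)=\sum_jJ_{ij}\sin(\theta_j-\theta_i),$$

and $B(\theta,\lambda)=\operatorname{Diag}(\lambda)-J\circ X(\theta)$, where $\circ$ is the entrywise product. Then $\nabla H=p$ and $\nabla^2H=-B(\theta,\lambda(\theta))$. Put $a=8/\pi^2$. The rounding kernel has the Fourier expansion

$$\kappa(\Delta):=\tfrac2\pi\arcsin\cos\Delta=a\cos\Delta+\rho(\Delta),\qquad \rho(\Delta)=a\sum_{l=3,5,\ldots}\frac{\cos l\Delta}{l^2}.$$

With $t(\theta)=n^{-1}\sum_{i,j}J_{ij}\rho(\theta_i-\theta_j)$, we have

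$$2\sqrt2\operatorname{val}(X(\theta))=\frac1n\sum_i\lambda_i,\qquad 2\sqrt2\,R(X(\theta))=\frac an\sum_i\lambda_i+t(\theta). \tag{4}$$

**Lemma 5.** *For each $\varphi\in C_c^2(\mathbb R)$,*

$$\sup_{\theta\in\mathbb T^n,\ |\lambda|\le3\sqrt n}\ \frac1n\big|\operatorname{tr}\varphi(B(\theta,\lambda))-\mathbb E\operatorname{tr}\varphi(B(\theta,\lambda))\big|\to0\quad\text{in probability}.$$

*Proof.* Write $\varphi$ as a difference of convex Lipschitz functions. For fixed $(\theta,\lambda)$, each resulting normalized trace is convex and $O(1/n)$-Lipschitz in the entries of $C$. By Talagrand's inequality or Gaussian concentration, a fixed deviation has probability at most $e^{-cn^2}$, as in [17]. Moreover,

$$\|B(\theta,\lambda)-B(\theta',\lambda')\|_F\le|\lambda-\lambda'|+2\|J\|\,|\theta-\theta'|.$$

By the Hoffman–Wielandt inequality, it suffices to take a union bound over an $\eta\sqrt n$-net for each fixed $\eta>0$. Such a net has $e^{O(n)}$ points. □

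For a function $f$ on $\mathbb T\times\mathbb R$ and a number $\beta\ge0$, define the kernel

$$T(\theta,\lambda;\theta',\lambda')=\tfrac12\big(f(\theta,\lambda)+f(\theta',\lambda')\big)\cos(\theta-\theta')-\beta\rho(\theta-\theta'). \tag{5}$$

Let $T_{ij}$ be its value at the points $(\theta_i,\lambda_i(\theta))$ and $(\theta_j,\lambda_j(\theta))$. Then

$$\sum_{i,j}J_{ij}T_{ij}=\sum_if(\theta_i,\lambda_i)\lambda_i-\beta nt(\theta).$$

**Lemma 6.** *Fix $f\in C_c^\infty(\mathbb T\times\mathbb R)$, $\beta\ge0$ and $0<d<1$. Let $q$ be a probability density on $\mathbb T\times\mathbb R^2$ whose logarithm has bounded derivatives of orders one to three. Put $\Theta_d=\{\theta:1-|n^{-1}\sum_je^{2\mathrm i\theta_j}|^2\ge d\}$ and*

$$Z=\int_{\Theta_d}\exp\Big(\sum_{i,j}J_{ij}T_{ij}-\frac2n\sum_{i,j}T_{ij}^2\Big)\prod_iq(\theta_i,\lambda_i,p_i)\,d\theta .$$

*Then $n^{-1}\log Z\le-\log(2\pi\sqrt d)+o(1)$ in probability.*

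*Proof.* The entry $J_{ij}$ affects only $\lambda_i,\lambda_j,p_i,p_j$ and $nt$, linearly and with bounded coefficients. So Lemma 1 applies, and it suffices to bound $\mathbb E\log Z$ with $G$ in place of $J$.

Fix $\theta\in\Theta_d$. Let $V$ have rows $(\cos\theta_i,\sin\theta_i)$, and let $V^\perp$ have rows $(-\sin\theta_i,\cos\theta_i)$. Put $Q=V^TV/n$, so that $\det(2Q)\ge d$. With an independent $\xi\sim N(0,1)$, set

$$h=GV+\xi V^\perp/\sqrt n .$$

In the frame given by row $i$ of $V$ and of $V^\perp$, row $i$ of $h$ is $(\lambda_i,\ p_i+\xi/\sqrt n)$.

We bound the density of $h$. If $V^T\Psi=0$, then $\operatorname{tr}(\Psi^Th)$ has variance $\operatorname{tr}(\Psi(2Q)\Psi^T)$ and is independent of $V^Th$. The four remaining orthonormal coordinates are $(nQ)^{-1/2}V^Th$. Their covariance depends continuously on $Q$ and not on $n$. It is nonsingular, because $V^TGV$ is nondegenerate on the symmetric matrices and $V^TV^\perp$ is not symmetric. Hence the density of $h$ is at most $K_d(2\pi\sqrt d)^{-n}$.

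A value $h=h_0$ determines the matrix $(T_{ij})$. For that fixed matrix, $\exp(\sum G_{ij}T_{ij}-\frac2n\sum T_{ij}^2)$ is the likelihood ratio of a translate of $G$. Its conditional mean given $h=h_0$, multiplied by the density of $h$ at $h_0$, is therefore the density of a translate of $h$ at $h_0$. It obeys the same bound $K_d(2\pi\sqrt d)^{-n}$.

Integrate against $\prod_iq$ over $h_0$ and $\theta$. This gives $\mathbb E\tilde Z\le K_d(2\pi\sqrt d)^{-n}$, where $\tilde Z$ is $Z$ with $p_i$ replaced by $p_i+\xi/\sqrt n$. Since $|\log\tilde Z-\log Z|=O(|\xi|\sqrt n)$, Jensen's inequality completes the proof. □

We need Lemma 6 for only countably many choices. Fix a countable set $\mathcal F\subset C_c^\infty(\mathbb T\times\mathbb R)$ that is uniformly dense in $C_0(\mathbb T\times\mathbb R)$. Take $f,\phi\in\mathcal F$, rational $\beta,d$, rational $\tau>0$, a positive integer $K$, and $q=q_0(\theta,\lambda)q_1(p)$, where

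$$q_0\propto e^{\phi(\theta,\lambda)-\sqrt{1+\lambda^2}},\qquad q_1\propto e^{-\psi_K(p/\tau)},\qquad \psi_K(x)=K\big(\sqrt{K^2+x^2}-K\big). \tag{6}$$

The function $\psi_K$ is $K$-Lipschitz and increases to $x^2/2$ as $K\to\infty$.

With high probability we also have

$$\|J\|\le3,\qquad \max_\sigma\operatorname{val}(\sigma)\le0.9 . \tag{7}$$

Indeed, by Bernstein's inequality a fixed $\sigma$ violates the second bound with probability at most $e^{-(0.81-o(1))n}$, and $0.81>\log2$.

Suppose that Theorem 4 is false. Then for each integer $l$, the probability of a violating $(1/l)$-local maximum does not tend to zero. A diagonal choice gives a **deterministic** sequence of matrices $J$, of sizes $n\to\infty$, and violating $o(1)$-local maxima $\theta$. Along it, (7) holds, Lemma 5 holds for a countable dense set of $\varphi$, and Lemma 6 holds for all the choices above.

By (7), $|\lambda(\theta)|\le3\sqrt n$ and $t(\theta)$ is bounded. Passing to a subsequence, we may assume that:

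- the empirical law of $(\theta_i,\lambda_i)$ converges weakly to a law $\mu$;
- $t(\theta)$ converges to a number $t$;
- the spectral law of $B=B(\theta,\lambda(\theta))$ converges to a law $\Lambda$, which is supported on $[0,\infty)$.

The second moments of both sequences of laws are bounded. Write $\langle F\rangle=\int F\,d\mu$. By (4), we obtain a contradiction once we prove

$$\frac{\langle\lambda\rangle}{2\sqrt2}>0.8,\qquad R:=\frac{a\langle\lambda\rangle+t}{2\sqrt2}>0.645 . \tag{8}$$

Define

$$\Pi F(\theta)=\int2\cos^2(\theta-\theta')F(\theta',\lambda')\,d\mu(\theta',\lambda'),\qquad \Pi[F]=\langle F\,\Pi F\rangle .$$

Let $m=|\langle e^{2\mathrm i\theta}\rangle|$ and $k=\sqrt{\Pi1}$. Then $k^2=1+m\cos(2\theta-\alpha)$ for some $\alpha$, and $\langle k^2\rangle=1+m^2$. The kernel of $\Pi$ is nonnegative, so Schur's test gives $\Pi[F]\le\langle F^2\,\Pi w/w\rangle$ for every bounded positive function $w$. In particular, $\Pi[F]\le\langle k^2F^2\rangle$.

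**Lemma 7.** *We have $m<1$. For each $\delta>0$ there is a function $s(\theta,\lambda)$, with $\delta\le s\le\lambda+\delta$ almost everywhere, such that*

$$\lambda+\delta=s+\Pi(1/s),\qquad L_\delta:=\int\log(x+\delta)\,d\Lambda(x)=\langle\log s\rangle+\tfrac12\Pi[1/s], \tag{9}$$

*and, for every bounded $F$,*

$$\Pi[F]\le\langle s^2F^2\rangle . \tag{10}$$

*Proof.* We use the limit law for Wigner matrices with a variance profile [18, 19], in the following form. Let $(\theta_i,\lambda_i)$ be deterministic, with $\lambda_i$ uniformly bounded and empirical law tending to $\mu$. Then the expected spectral law of $B(\theta,\lambda)$ converges. The limit has Stieltjes transform $\langle g_\zeta\rangle$, where $g_\zeta(\theta,\lambda)$ is analytic in $\operatorname{Im}\zeta>0$, has positive imaginary part, and solves

$$1/g_\zeta=\lambda-\zeta-\Pi g_\zeta . \tag{11}$$

By Lemma 5, this applies to our sequence after clipping $\lambda_i$ at $\pm K$. Clipping changes $B$ by a matrix of rank at most $9n/K^2$, so the clipped spectral limits tend to $\Lambda$ as $K\to\infty$. Each $\Pi g_\zeta$ is a combination of $1,\cos2\theta,\sin2\theta$ with analytic coefficients bounded by $1/\operatorname{Im}\zeta$. Montel's theorem and dominated convergence give a solution of (11) for $\mu$ itself, whose mean is the Stieltjes transform of $\Lambda$.

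By (11), each function $\zeta\mapsto g_\zeta(\theta,\lambda)$ is the Stieltjes transform of a probability measure. These measures average to $\Lambda$, so almost all of them are supported on $[0,\infty)$. Thus (11) extends to $\zeta=-\delta$. There $0<g\le1/\delta$, and the $\zeta$-derivative satisfies $0<g'\le1/\delta^2$. Set $s=1/g_{-\delta}$. This gives the first identity in (9) and the bounds on $s$.

Differentiating (11) gives $s^2g'=1+\Pi g'$. Schur's test with $w=g'$ now proves (10). Moreover,

$$\frac d{d\delta}\Big(\langle\log s\rangle+\tfrac12\Pi[g]\Big)=\langle g(1+\Pi g')\rangle-\langle g'\,\Pi g\rangle=\langle g\rangle=\frac{dL_\delta}{d\delta}.$$

Both sides of the second identity in (9) equal $\log\delta+o(1)$ as $\delta\to\infty$, so that identity follows.

Finally, suppose $m=1$. Then $\theta$ is concentrated on two antipodal points, where $k^2=2$. By (9), $\langle\lambda\rangle+\delta=\langle s+2/s\rangle\ge2\sqrt2$ for all $\delta>0$, so $\lim\operatorname{val}(X(\theta))\ge1$. But $V$ is within $o(\sqrt n)$ in Frobenius norm of $\sigma e^T$, for a sign vector $\sigma$ and a unit vector $e$. This contradicts (7). □

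Let $\operatorname{Ent}$ denote differential entropy and $\operatorname{KL}$ relative entropy.

**Lemma 8.** *For all $\delta>0$, $\beta\ge0$ and $f\in L^2(\mu)$,*

$$\operatorname{Ent}(\mu)-\log\big(2\pi\sqrt{1-m^2}\big)+L_\delta-\langle f\lambda\rangle+\beta t+2\|T\|_\mu^2\ \ge\ 0, \tag{12}$$

*where $\|\cdot\|_\mu$ is the norm of $L^2(\mu\otimes\mu)$. In particular, $\operatorname{Ent}(\mu)$ is finite.*

*Proof.* Take data as in (6), with $d<1-m^2$. We bound $Z$ from below by integrating over points $\theta+u$. Write $o_\tau(1)$ for a quantity that tends to zero when $n\to\infty$ and then $\tau\to0$, with the other data fixed.

Consider the ellipsoid $\{u:|((B^2)^{1/2}+\delta I)u|\le\tau\sqrt n\}$. Its volume is

$$\exp n\big(\tfrac12\log(2\pi e\tau^2)-L_\delta+o(1)\big).$$

Its points satisfy $|Bu|\le\tau\sqrt n$ and $|u|\le\tau\sqrt n/\delta$. A uniform point has $\mathbb Eu_i^4\le3(\tau/\delta)^4$. We keep the points with $\sum_iu_i^4\le6n(\tau/\delta)^4$, which fill at least half the volume.

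Two such points with the same image in $\mathbb T^n$ differ by $2\pi$ times an integer vector of $\ell^1$ norm at most $n(\tau/\delta)^2$. So passing to the torus reduces the volume by a factor of at most $e^{o_\tau(1)n}$.

Put $v_j=e^{\mathrm i\theta_j}$, so that $\lambda_j+\mathrm ip_j=\bar v_j(Jv)_j$. Use $|e^{\mathrm iu_j}-1-\mathrm iu_j|\le u_j^2/2$, the bound $\|J\|\le3$ and the Cauchy–Schwarz inequality. They give

$$|\lambda(\theta+u)-\lambda(\theta)|_1\le6n\tau/\delta,\qquad |p(\theta+u)-p(\theta)+Bu|_1=O(n\tau^2/\delta^2).$$

Since $|p(\theta)|=o(\sqrt n)$, it follows that

$$\frac1n\sum_i\psi_K\big(p_i(\theta+u)/\tau\big)\le\tfrac12+o_\tau(1).$$

The Fourier series of $\rho$ gives

$$|t(\theta+u)-t(\theta)|\le6\sum_ll^{-2}\min(2,l\tau/\delta)=o_\tau(1).$$

The functions $f\lambda$, $T^2$ and $\log q_0$ are Lipschitz, so their empirical averages also change by $o_\tau(1)$. For small $\tau$ and large $n$, we have $\theta+u\in\Theta_d$. Therefore

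$$\frac{\log Z}n\ge-L_\delta+\langle f\lambda\rangle-\beta t-2\|T\|_\mu^2+\langle\log q_0\rangle+\log\frac{\sqrt{2\pi}}{\int e^{-\psi_K}}-o_\tau(1).$$

Compare this with Lemma 6. Let $n\to\infty$, $\tau\to0$, $K\to\infty$ and $d\uparrow1-m^2$, in this order. By the Donsker–Varadhan formula, the infimum of $-\langle\log q_0\rangle$ over $\phi\in\mathcal F$ is $\operatorname{Ent}(\mu)$. This proves (12) for $f\in\mathcal F$ and rational $\beta$, and continuity gives the general case. The entropy is bounded below by (12), and above because $\langle\lambda^2\rangle\le9$. □

## 4. The Rounding Bound for Rank-Two Local Maxima

A suitable $f$ splits (12) into a one-dimensional problem at each angle and a problem about the law of the angle. The next two lemmas treat these problems. Put $S_*=2.265$, and write $y_\pm=\max(\pm y,0)$.

**Lemma 9.** *Let $\nu$ be a probability law on $(0,\infty)$ under which $x^2$ and $1/x$ are integrable, and let $\nu_0$ have density $xe^{-x^2/2}$. Put*

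$$S=\int(x+1/x)\,d\nu,\qquad y=\int(x-1/x)\,d\nu,\qquad S'=S-y_-/5 .$$

*Then*

$$\Sigma(\nu):=-\operatorname{KL}(\nu\|\nu_0)+\frac{y_+^2}4+\min\Big(\frac{y_-}5,\frac12\Big)\le2\log\frac{S'}{S_*}.$$

*Proof.* For $j=0,2$, define

$$I_j(b,\gamma)=\int_0^\infty x^{1-j}\exp\Big(-\frac{x^2}2+b\Big(x-\frac1x\Big)-\gamma\Big(x+\frac1x\Big)\Big)dx .$$

The Gibbs inequality gives

$$-\operatorname{KL}(\nu\|\nu_0)\le\log I_0(b,\gamma)-by+\gamma S. \tag{13}$$

**Table 1:** Values of the integrals, with absolute errors below $5\cdot10^{-5}$.

| $\gamma$ | $b$ | $I_0$ | $I_2$ |
|---|---|---|---|
| $1$ | $0.22$ | $0.10876$ | $0.10812$ |
| $1/2$ | $0.27$ | $0.34409$ | $0.34267$ |
| $1$ | $-0.4$ | $0.09984$ | not used |

The entries are trapezoidal sums in $\log x$, with step $1/4$ on $[-3,2]$. The omitted terms total less than $10^{-6}$. Each integrand is analytic in the strip $|\operatorname{Im}\log x|<\pi/4$, decays uniformly there, and has absolute integral at most $38$ on each horizontal line. By [20, Theorem 5.1], the discretization error is at most $76/(e^{2\pi^2}-1)<10^{-6}$.

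We claim that

$$\Sigma\le1,\qquad \Sigma\le S'-2.264,\qquad \Sigma\le S'/2-1.138\ \text{ when }S'\ge2.252 . \tag{14}$$

Suppose first that $y\ge0$. Taking $b=y/2$ in (13) gives $\Sigma\le\Psi_\gamma(b)+\gamma S$, where $\Psi_\gamma(b)=\log I_0(b,\gamma)-b^2$. For $\gamma>0$, integration by parts yields

$$\Psi_\gamma'(b)=(b+\gamma)(I_2/I_0-1).$$

The ratio $I_2/I_0$ decreases in $b$, because $x^{-2}$ decreases and $x-1/x$ increases. So if $I_2\le I_0$ at some $b_0\ge0$, then

$$\sup_{b\ge0}\Psi_\gamma(b)\le\Psi_\gamma(b_0)+b_0(b_0+\gamma)\Big(1-\frac{I_2(b_0,\gamma)}{I_0(b_0,\gamma)}\Big).$$

The first two rows of Table 1 give $\sup\Psi_1<-2.264$ and $\sup\Psi_{1/2}<-1.138$. Also $I_0(b,0)\le1+\sqrt{2\pi}\,be^{b^2/2}$, so $\Psi_0\le\log(1+\sqrt{2\pi/e})<1$. This proves (14) for $y\ge0$.

If $y<0$, then $\Sigma\le1/2$. Taking $b=-(1+\gamma)/5$ in (13) gives $\Sigma\le\log I_0(b,\gamma)+\gamma S'$. For $\gamma=1$, the last row of Table 1 yields $\Sigma\le S'-2.30$. For $\gamma=1/4$, we have

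$$I_0(-\tfrac14,\tfrac14)=1-\tfrac12e^{1/8}\int_{1/2}^\infty e^{-x^2/2}dx<0.562,$$

so $\Sigma\le S'/4-0.576$. Again (14) follows.

By the Cauchy–Schwarz inequality, $S^2-y^2\ge4$, and so $S'\ge\sqrt{4+y^2}-|y|/5>1.95$. At $S'=1.95$, $2.252$ and $4$, the concave increasing function $2\log(S'/S_*)$ exceeds $-0.314$, $-0.012$ and $1$, respectively. It therefore dominates $S'-2.264$ on $[1.95,2.252]$, dominates $S'/2-1.138$ on $[2.252,4]$, and exceeds $1$ beyond $4$. □

Let $\mu_0$ be the law of $\theta$ under $\mu$. Let $N$ be the integral operator on $L^2(\mu)$ with kernel $N(\Delta)=(2/a)\rho(\Delta)\cos\Delta$, where $\Delta=\theta-\theta'$. Define

$$z=\frac{N1}{k^2},\qquad D=\operatorname{KL}(\mu_0\|\text{uniform})+\tfrac12\log(1-m^2),\qquad \rho_0^2=\frac13-\frac{a^2}2<0.00483 .$$

Both $z$ and $D$ vanish when $\mu_0$ is uniform.

**Lemma 10.** *We have $-0.215\le z\le0.234$, $\langle k^2z\rangle\ge0$ and $D\ge0$. Moreover,*

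$$\|\rho\|_\mu^2\le\rho_0^2+a(1-a)\langle k^2z\rangle, \tag{15}$$

$$\tfrac12D+\langle\log(1+z)\rangle\ge0.183\,\langle k^2z\rangle . \tag{16}$$

*Proof.* Since $2/\pi\le\kappa(\Delta)/\cos\Delta\le1$, the ratio $N(\Delta)/(2\cos^2\Delta)$ lies in $[\pi/4-1,\ \pi^2/8-1]$. The function $z$ is an average of this ratio, which gives its range.

The nonzero cosine coefficients of $N$ are $N_2=1/9$ and $N_l=(l-1)^{-2}+(l+1)^{-2}$ for even $l\ge4$. So $N$ is positive semidefinite, and $\langle k^2z\rangle=\langle N1\rangle\ge0$. Also $\langle z\,Nz\rangle\le0.234\,\Pi[|z|]\le0.234\langle k^2z^2\rangle$. The Cauchy–Schwarz inequality for $N$ gives $\langle k^2z^2\rangle^2=\langle z\,N1\rangle^2\le\langle z\,Nz\rangle\langle N1\rangle$. Hence

$$\langle k^2z^2\rangle\le0.234\,\langle k^2z\rangle . \tag{17}$$

Next,

$$\rho^2=\kappa^2-a^2N-a^2\cos^2\Delta,\qquad \kappa^2=\frac13+2a\sum_{l=2,4,\ldots}\frac{\cos l\Delta}{l^2}.$$

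The constant term of $\rho^2$ is $\rho_0^2$. Its coefficient at $l=2$ is $a/2-a^2/9-a^2/2<a(1-a)N_2$. For even $l\ge4$ its coefficient is $2a/l^2-a^2N_l\le a(1-a)N_l$. Multiplying by $|\langle e^{\mathrm il\theta}\rangle|^2$ and summing proves (15).

For (16), put

$$M=1+m^2,\qquad j=1-\frac{k^2}M,\qquad \omega=\frac{2-k^2}{1-m^2}=1+\frac{jM}{1-m^2}.$$

The function $\sqrt{1-m^2}/(2-k^2)$ is a probability density relative to the uniform law. By the Gibbs inequality and $\langle\omega\rangle=1$,

$$D\ge-\langle\log\omega\rangle=\langle\omega-1-\log\omega\rangle .$$

Differentiation shows that $\omega-1-\log\omega\ge3(\omega-1)^2/(2+4\omega)$ for all $\omega>0$. Here $2+4\omega\le(6+4m)/(1-m^2)$, and $(1-m^2)(6+4m)\le20/3$. Thus

$$\tfrac12D\ge c_1\langle j^2\rangle,\qquad c_1=0.225M^2 .$$

On the range of $z$ we have $\log(1+z)\ge z-0.6z^2$. Write $z=jz+k^2z/M$ and apply (17). The left side of (16) minus its right side is then at least the mean of

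$$P=c_1j^2+jz+\big(c_2(1-j)-0.6\big)z^2,\qquad c_2=\frac{1-0.183M}{0.234}.$$

We show that $P\ge0$ pointwise.

If $m\le0.4$, then $c_2\ge3.366$ and $1-j\ge0.6/1.16$. So $P\ge0.225j^2+jz+1.14z^2\ge0$.

If $m\ge0.4$, then $c_1\ge0.3$ and $c_2\ge2.7$. Since $1-j\ge0$,

$$P\ge0.3j^2+(1-2.7z)jz+2.1z^2 .$$

This is nonnegative because $(1-2.7z)^2<2.5<4\cdot0.3\cdot2.1$. □

*Proof of Theorem 4.* It remains to prove (8). Fix $0<\delta<1$, take $s$ from Lemma 7, and put $x=s/k$. Note that $k^2\ge1-m>0$. Let $\nu_\theta$ be the conditional law of $x$ given $\theta$. Let $S,y,S'$ be its parameters from Lemma 9; they are now functions of $\theta$. In (12), choose

$$f=\frac{x-y_+/2}k\ \in L^2(\mu).$$

Expanding (5) gives

$$2\|T\|_\mu^2=\tfrac12\langle k^2f^2\rangle+\tfrac12\Pi[f]-2\beta a\langle fk^2z\rangle+2\beta^2\|\rho\|_\mu^2 .$$

By (9), the terms that contain $\Pi$ form a square:

$$L_\delta-\langle f\lambda\rangle+\tfrac12\langle k^2f^2\rangle+\tfrac12\Pi[f]=\Big\langle\log s-\frac{x^2}2+\frac{y_+^2}8\Big\rangle+\tfrac12\Pi[f-1/s]+\delta\langle f\rangle . \tag{18}$$

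The last term is at most $\delta(3+\delta)/(1-m)$.

The value $\Pi[F]$ depends only on the conditional mean of $F$ given $\theta$. For $F=f-1/s$, this mean is $(y_+/2-y_-)/k$. As the kernel of $\Pi$ is nonnegative,

$$\Pi[f-1/s]\le\Pi[y_+/(2k)]+\Pi[y_-/k]\le\tfrac14\langle y_+^2\rangle+\Pi[y_-/k].$$

Let $r(\theta)$ be the conditional mean of $1/x$. Applying (10) to $F=y_-/(kxr)$ gives $\Pi[y_-/k]\le\langle y_-^2/r^2\rangle$. Where $y<0$, Jensen's inequality gives $y_-\le r-1/r$. Since $1/r-1/r^3<2/5$, it follows that $y_-^2/r^2\le\min(2y_-/5,1)$. Therefore

$$\tfrac12\Pi[f-1/s]\le\Big\langle\frac{y_+^2}8+\min\Big(\frac{y_-}5,\frac12\Big)\Big\rangle . \tag{19}$$

Given $\theta$, the variable $\lambda$ is a translate of $kx$, by (9). The chain rule for entropy gives

$$\operatorname{Ent}(\mu)=\log2\pi-\operatorname{KL}(\mu_0\|\text{uniform})+\langle\log k+\operatorname{Ent}(\nu_\theta)\rangle .$$

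Insert this, (18) and (19) into (12). The terms at a fixed angle combine to $2\log k+\Sigma(\nu_\theta)$, so Lemma 9 yields

$$0\le-D+2\Big\langle\log\frac{kS'}{S_*}\Big\rangle+\beta t-2\beta a\langle fk^2z\rangle+2\beta^2\|\rho\|_\mu^2+O(\delta). \tag{20}$$

Also, (9) gives $\langle\lambda\rangle+\delta=\langle s+k^2/s\rangle=\langle kS\rangle$.

First take $\beta=0$. Since $D\ge0$ and $S'\le S$, Jensen's inequality and the limit $\delta\to0$ give $\langle\lambda\rangle\ge S_*$. As $S_*/(2\sqrt2)>0.8$, this is the first half of (8).

Now take $\beta=2/(aS_*)=1.08936\ldots$. The conditional mean of $2kf$ is $S-y_-$, and $z\le(1+z)/5$. Hence

$$t-2a\langle fk^2z\rangle=2\sqrt2R+a\delta-a\big\langle k\big((1+z)S-zy_-\big)\big\rangle\le2\sqrt2R+a\delta-a\langle k(1+z)S'\rangle .$$

Put $w=k(1+z)S'/S_*>0$. Then (20) gives

$$0\le2\sqrt2\beta R+2\langle\log w-w\rangle-D-2\langle\log(1+z)\rangle+2\beta^2\|\rho\|_\mu^2+O(\delta).$$

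We have $\log w-w\le-1$ and $\beta^2a(1-a)<0.183$. Apply (15) and (16), and let $\delta\to0$. The result is

$$R\ge\frac{1-\beta^2\rho_0^2}{\sqrt2\,\beta}>0.6453 .$$

This proves (8), and with it the theorem. □

## 5. Results for the Feasible Direction Algorithm

Theorem 4 applies to any method that returns an $\varepsilon$-local maximum. Riemannian trust regions do so in polynomially many iterations [21]. Here we treat the iteration of [4].

### 5.1. Convergence and Solution Quality

With $v_j=e^{\mathrm i\theta_j}$, iteration (13) of [4] for the shifted matrix $\hat C=C+cI$ is

$$v_j^+=\frac{(\hat Cv)_j}{|(\hat Cv)_j|},\qquad j=1,\ldots,n. \tag{21}$$

We assume $c>2\max_i\sum_j|C_{ij}|$. This is in general larger than the spectral shift used in [4].

**Corollary 11.** *For such a shift and almost every initial point, (21) converges to a point $\theta$ with $\nabla H(\theta)=0$ and $\nabla^2H(\theta)\preceq0$. For the random matrix $C$ of Section 2, with high probability every such limit satisfies $R(X(\theta))\ge0.645$.*

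*Proof.* The map (21) is analytic and moves each angle by less than $\pi/6$. As in [4, Lemma 5], one step increases $v^*\hat Cv$ by at least $(c/2)|v^+-v|^2$. The gradient norm is at most a constant times $|v^+-v|$. For an analytic objective on a compact manifold, these two bounds imply convergence to a single point, by the Łojasiewicz argument of [22]. The limit is a fixed point and so is critical.

The Jacobian of the map has entries $\hat C_{ij}\cos(\theta_i^+-\theta_j)/|(\hat Cv)_i|$. It is strictly diagonally dominant and hence invertible. At a fixed point it equals

$$I+\sqrt{n/2}\,\operatorname{Diag}\big(1/|(\hat Cv)_i|\big)\nabla^2H .$$

If $\nabla^2H$ has a positive eigenvalue, this matrix has an eigenvalue above $1$. For a $C^1$ map with everywhere invertible Jacobian, the initial points that converge to such fixed points form a null set [23, Theorem 2]. Theorem 4 gives the last assertion. □

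### 5.2. Max-Cut on Random Graphs

Let a graph be chosen uniformly among all graphs on $n$ labeled vertices, with edge set $E$ and adjacency matrix $W$. Let $C=\mathbf 1\mathbf 1^T-I-2W$. Its entries above the diagonal are independent uniform signs.

**Corollary 12.** *Run (21) on this matrix $C$, with $c=2n$ and a uniformly random initial point. With high probability, hyperplane rounding of the limit gives an expected cut of at least*

$$\tfrac12|E|+\tfrac14\big(0.645-o(1)\big)n^{3/2}.$$

*With high probability, hyperplane rounding of any optimal solution of the max-cut SDP of the graph gives an expected cut of at most*

$$\tfrac12|E|+\tfrac14\big(2/\pi+o(1)\big)n^{3/2}.$$

*The difference exceeds $0.002\,n^{3/2}$ for large $n$.*

*Proof.* At a feasible matrix $X$, including $X=\sigma\sigma^T$, the max-cut objective is

$$\tfrac12|E|+\tfrac14n^{3/2}\operatorname{val}(X)-\tfrac18(\mathbf 1^TX\mathbf 1-n). \tag{22}$$

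Let $U$ be a diagonal sign matrix. The joint law of $C$ and the initial point $v$ is invariant under $(C,v)\mapsto(UCU,Uv)$. The iteration and the rounding commute with this map. So the output $\sigma$ is uniform on $\{-1,1\}^n$, and $\mathbb E(\mathbf 1^T\sigma)^2=n$. Markov's inequality, (22) and Corollary 11 give the first bound.

The construction of $X_\zeta$ in Theorem 3 commutes with the same map, so $\mathbb E\,\mathbf 1^TX_\zeta\mathbf 1=n$. Since $\mathbf 1^TX\mathbf 1\ge0$ for feasible $X$, comparison with $X_\zeta$ shows that every maximizer of (22) has $\operatorname{val}(X)\ge1-o(1)$. Theorem 3 and (22) give the second bound. □

## 6. Conclusion

For centered random coefficients, the SDP reaches relaxed value $1$, but hyperplane rounding keeps only $2/\pi$. Every rank-two local maximum reaches relaxed value at least $0.8$ and keeps at least $0.645$ after rounding. In this model, the rank restriction therefore improves the solution as well as reducing the number of variables. Other fixed ranks, graphs of bounded average degree, and the uncentered rank-two objective used in the experiments of [4] are not covered here.
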